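# Near-ballistic navigation by footprints, and a speed limit for geocentric/egocentric switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walker with a noisy heading that senses nothing between compass readings advances at a speed of order $1/n$ if it reorients once in $n$ steps. We ask what a compass is worth to a walker that can also see the ground around it. We consider a planar correlated random walk with small, uniformly distributed errors in turning, stepping and sensing. The agent has unlimited memory and recognizes its own permanent footprints within a fixed range. We prove that the best speed over all adaptive strategies lies between $(\log n)^{-\alpha-o(1)}$ and $(\log n)^{-1+o(1)}$, where $\alpha=\log 2/\log(4/3)=2.409\ldots$. With no reorientation at all, a hierarchy of ladder-shaped paths lets the agent hold a bearing forever and cover a distance $t/(\log t)^{\alpha+\epsilon}$ in $t$ steps, but no strategy has a positive speed.

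---

An animal or a robot that tries to walk in a straight line accumulates turning errors, and eventually loses its bearing. The usual remedy is to interrupt egocentric movement with a geocentric measurement, such as a look at the sun. These measurements take time, and under a canopy, underground or in fog they may be unavailable. How fast an agent can travel when it makes few of them is therefore a basic question about navigation.

Dung beetles climb onto their ball from time to time to take a new bearing [1]. Peleg and Mahadevan [2] modeled this behavior as a correlated random walk with resets and optimized the interval between them. Mori and Mahadevan [3] treated a continuous version by optimal control, and recent work bounds speed in terms of the directional information acquired [4]. Behind this line of work is the result of Cheung et al. [5] that an agent with only internal cues makes bounded expected progress, from which they concluded that a compass is indispensable. However, an agent without a compass can still see nearby marks. Robots use such marks to build maps, with accuracy bounds known for linearized estimators [6], and a self-generated chemical field can greatly prolong a particle's persistence [7]. To our knowledge, it has not been determined whether short-range marks can sustain a bearing indefinitely, or at what speed. In this Letter we show that they can, and we determine the optimal speed up to the power of a logarithm.

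We take the walk of [2] and add a small slip and a local sense of sight. The agent has position $X_t\in\mathbb C$ and heading $\theta_t$, with $X_0=0$ and $\theta_0=0$. At each step it chooses a turn $u_t$ and a stride $a_t\in[0,1]$, and

$$\theta_t=\theta_{t-1}+u_t+\xi_t,\qquad X_t=X_{t-1}+a_te^{i\theta_t}+\zeta_t. \tag{1}$$

It then sees each earlier *footprint* $X_s$ with $|X_s-X_t|<4$. That is, it receives the label $s$ and the reading

$$Y_{st}=e^{-i\theta_t}(X_s-X_t)+\eta_{st}. \tag{2}$$

All errors are independent. The turning error $\xi_t$ is uniform on $[-\theta^*,\theta^*]$, while $\zeta_t$ and $\eta_{st}$ are uniform on centered discs of radii $\sigma$ and $\epsilon_d$. Throughout we fix

$$0<\theta^*\le\pi/12,\qquad 0<\sigma,\epsilon_d\le 1/100. \tag{3}$$

After any step the agent may *reorient*, which tells it $\theta_t$. A *strategy* is any rule, possibly randomized, for making these choices from everything sensed so far. For strategies that reorient at most $N_r$ times in $N$ steps, we define the reorientation interval and the optimal speed by

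$$n=\frac{N}{N_r+1},\qquad V=\frac1N\sup \mathbb E\,\mathrm{Re}\,X_N .$$

Consider first an agent that ignores its footprints. The $k$th step after a reorientation contributes at most $(\sin\theta^*/\theta^*)^k$ to its mean progress, as in [2,5], so $V$ is of order $1/n$. Footprints carry no directional cue and are only ever seen through noise, yet they change this law completely. Let $\alpha=\log2/\log(4/3)$.

**Theorem 1.** *In the model (1)–(3), for every $\epsilon>0$ there is an $n_0$, depending only on $\epsilon$ and the noise amplitudes, such that for all $N,N_r$ with $n\ge n_0$,*

$$(\log n)^{-\alpha-\epsilon}\le V\le(\log n)^{-1+\epsilon}. \tag{4}$$

*The upper bound also holds with $\max_{t\le N}|X_t|$ in place of $\mathrm{Re}\,X_N$.*

**Theorem 2.** *In the same model, for every $\epsilon>0$ there is a strategy that never reorients and for which, almost surely, $X_t/|X_t|$ converges and $|X_t|\ge t(\log t)^{-\alpha-\epsilon}$ for all large $t$. With probability at least $0.99$, the limiting bearing is within $\theta^*+0.02$ of the initial heading.*

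We outline the two mechanisms here and give the proofs in the Appendices. The strategy uses the fact that a path with angular error $\delta$ has a relative length error of only $\delta^2$, as is familiar for semiflexible polymers [8]. Two parallel paths of equal nominal length therefore carry the direction of the rung between them with error $\delta^2$, as the wheels of a cart carry its axle. A ladder of $H$ such cells has angular error $\sqrt H\delta^2$ and relative length error $\delta^2/\sqrt H$. For $H=\delta^{-4/3}$, the second error is again the square of the first, so the ladder can serve as one rail of a larger ladder. Each level replaces $\delta$ by $\delta^{4/3}$ and doubles the effort, which gives the exponent $\alpha$ (Appendix A). The design resembles the fractal space frames of Farr and Mao [9]. Rare large errors are removed at higher levels, in the spirit of hierarchical fault tolerance [10].

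The speed limit says that repeated doubling cannot be avoided. If the trail is a single strand of width $r$ over a length much greater than $r^2$, it can be bent without changing anything the agent has sensed, so it is unlikely to be straight. We prove this by a deformation argument of Mermin–Wagner type [11], with cutoffs at hard constraints in the spirit of [12]. On the other hand, Jones's traveling salesman theorem [13] forces an efficient trail to be nearly straight at most places and scales. The length of the trail must therefore nearly double when the resolution is refined from $r^{2+\epsilon}$ to $r$ (Appendix B).

These bounds change the trade-off behind switching. Suppose that a reorientation takes as long as $T\gg1$ steps and that $n$ is budgeted in advance, so that the long-run speed is $V/(1+T/n)$. Without footprints its maximum is of order $1/T$. With footprints it lies between $(\log T)^{-\alpha-o(1)}$ and $(\log T)^{-1+o(1)}$. For the lower bound take $n=T$, and for the upper bound treat $n\le\sqrt T$ and $n>\sqrt T$ separately.

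In this model, then, a compass is needed for a positive speed but not for holding a bearing. The results are asymptotic, and they rely on perfect memory and individually recognizable marks, so we do not suggest that any animal builds these ladders. The two exponents in (4) do not match. We conjecture that $\alpha$ is the true one.

## Appendix A: Construction of the hierarchy of ladders

This appendix proves Theorem 2 and the lower bound in (4).

Suppose the agent turns toward the reading $Y$ of a footprint at distance $d$ and takes the stride $\min(1,|Y|)$. By (3), the new distance is at most $\max(d-1,0)+0.3$. The agent can thus get within $0.3$ of any visible footprint in six steps and stay there. In particular, it can *retrace* any sequence of footprints with gaps at most $3$, at bounded cost per footprint.

A *pointer* consists of two footprints $a,b$ one full stride apart, together with a memorized angle $u$. It defines a frame with origin $a$ and direction $\arg(b-a)+u$. Turning a pointer means changing $u$, which is exact and free.

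**Lemma 1.** *An agent within $3/2$ of the origin of a pointer can make a copy of it on new footprints in $Q+2$ steps. The origin of the copy is within $0.01$ of the agent's starting position. Given the past, the two directions differ by more than $\gamma$ with probability at most $2e^{-Q\gamma^2}$. In the frame of the copy, the joint law of the new positions, headings, readings of new footprints and memorized angle is reflection symmetric and does not depend on the past.*

*Proof.* The agent takes a zero stride to a new footprint $a$. It turns by a uniform random angle, takes a full stride to $b$, and then aims at $a$ for $Q$ steps. After each of these steps it sees both pairs of footprints and measures the angle from the new pair to the old one.

The error of this measurement is $\nu_t-\nu_t'$, with one term from each pair. Both terms are symmetric and smaller than $0.03$. By isotropy of the reading noise, the old pair's errors $\nu_t$ are independent of the motion and of the readings of new footprints. The agent sets the new memorized angle from the circular mean of the measurements. Its error is $\arg\sum_te^{i(\nu_t-\nu_t')}$, and Hoeffding's inequality gives the stated bound.

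Call the new positions, headings and readings, expressed in the frame of $(a,b)$, the internal data. Their law is fixed and symmetric. The direction $\arg(b-a)$ is uniform and independent of the internal data, the $\nu_t$ and the past. The memorized angle equals the old direction, plus the error, minus $\arg(b-a)$. It is therefore also uniform and independent of the internal data and the past. ∎

A *course* is a procedure that first copies a given pointer, and afterwards ignores all older footprints and data. It designates a *road* of $J$ footprints $P_1,\dots,P_J$ with gaps at most $3$. Here $P_1$ is the origin of the copy, and $P_J$ is the origin of a final pointer, within $3/2$ of which the agent ends. In the frame of the copy, let $\Theta\in(-\pi,\pi]$ be the direction of the final pointer. Put $P(x)=P_{\lceil xJ\rceil}/L$ for $0<x\le1$, where $L$ is a deterministic nominal length.

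We let a fair coin decide whether the procedure or its mirror image is executed. By Lemma 1, successive runs of a course then have independent, identically distributed, reflection-symmetric outcomes.

Given $\delta$, call a run *fine* if, for all $x,x'$,

$$\begin{gathered}|\Theta|\le\delta,\qquad |P(x)-x|\le\delta,\qquad|\mathrm{Re}\,P(1)-1|\le\delta^2,\\ |\mathrm{Re}\,P(x)-x|\le\delta^{1.7},\qquad|\mathrm{Im}(P(x)-P(x'))|\le\delta^{0.7}|x-x'|+\delta^{1.7}.\end{gathered} \tag{A1}$$

Call it *sound* if it satisfies the weaker conditions

$$|P(x)-x|\le\delta+|\Theta|,\qquad|\mathrm{Re}\,P(1)-1|\le\delta^{1.4}. \tag{A2}$$

A course has *precision* $\delta$ if $J\ge\delta^{-4}$, its initial copy uses $Q=\lceil\delta^{-3.5}\rceil$, and

$$\Pr(\text{not fine})\le\delta^{30},\qquad\Pr(\text{not sound})\le\delta^{42}. \tag{A3}$$

Its *overhead* $m$ is its mean duration divided by $J$.

Courses of any precision exist, with finite overhead. After the initial copy, the agent alternates a full stride in the direction of the current pointer, as last read, with a new copy of parameter $Q'$. Apart from the first, the displacements between successive origins are i.i.d. in their own frames. They are bounded and have a real mean $\bar x\in[1/2,3/2]$. Put $L=\bar xJ$. Taking first $J$ and then $Q'$ large makes (A1) as likely as we wish.

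**Lemma 2.** *Fix an integer $K\ge1$ and $0<c<1/10$. Let $\delta$ be sufficiently small, and put $H=\lceil\delta^{-4/3}\rceil$. From a course of precision $\delta$ with $1/4\le L/J\le2$, one can build a course of precision $\delta'=\delta^{4/3-c}$ with*

$$J'=HKJ+1,\qquad L'/J'=(1+O(\delta^2))L/J,\qquad m'\le(2+9/K)m+O(1).$$

*Implied constants depend only on $K$ and $c$.*

*Proof.* We measure lengths in units of $L$. Call an event *negligible* if its probability is smaller than every power of $\delta$. Each attempt described below uses $O(H)$ runs of the given course. It is negligible that one of them starts from a copy whose direction is wrong by more than $\delta^{1.7}$, and we assume that none does. Copying shifts an origin by $O(1/L)=O(\delta^4)$.

*Sightings.* Consider pointers $A,B$, and use the same letters for their origins. The *rung* $A-B$ has length $W$ and forward normal $-i(A-B)/W$. Let $\varphi,\psi$ be the directions of $A,B$ measured from this normal, and put $\gamma=2(K+30)\delta$.

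A *sighting from $A$* has three parts. The agent runs a course $\tilde P$ from $B$. It runs a course $P$ from $A$, with the direction turned by $\gamma-\pi/2$. It then retraces the second road until, pausing at some parameter $s$, it sees a point of the first road, with parameter $t$. The report is $\hat\varphi=t/s-\gamma$. The sighting *aborts* unless such a pair is found with $|s-1/2|\le1/8$ and $t\le2\gamma$. Reports are therefore always $O(\delta)$. A sighting from $B$ is the mirror image, and estimates $\psi$.

If both runs are fine, the following statements hold.

- (S1) If there is no abort, then $\varphi=O(\delta)$ and $1/4\le W\le3/4$.
- (S2) If $|\varphi|,|\psi|\le\gamma/2$ and $|W-1/2|\le1/10$, there is no abort.
- (S3) If there is no abort and $\psi=O(\delta)$, then $\hat\varphi=\varphi+\mathrm{Im}\,P(W)/W+O(\delta^{1.7})$.

To see this, take $A=0$ and $B=-iW$. Any pair found satisfies

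$$-ie^{i(\varphi+\gamma)}P(s)=-iW+e^{i\psi}\tilde P(t)+O(\delta^{1.7}). \tag{A4}$$

When there is no abort, this gives $se^{i\varphi}=W+O(\delta)$, which proves (S1). If also $\psi=O(\delta)$, real parts give $t=s(\varphi+\gamma)+\mathrm{Im}\,P(s)+O(\delta^{1.7})$. Since $s=W+O(\delta)$, the last bound in (A1) yields (S3).

Under the hypotheses of (S2), the first road runs from real part $o(\delta)$ to real part near $1$, at heights $-W+O(\delta)$. For $1/4\le s\le3/4$, the second road descends through these heights with real part between $\delta$ and $O(\delta)$. The two polygonal lines cross, so a pair is found. By (A4), it has $s=W+O(\delta)$ and $t\le2\gamma$.

*The ladder.* The new course makes its initial copy, with $Q=\lceil\delta'^{-3.5}\rceil$. With $M=\lceil1/\delta\rceil$, it then makes the following attempt.

1. Let $A$ be the copy. Obtain $B$ from $A$ by two courses in series whose nominal displacements add up to $-i/2$. Turn $B$ back to nominal direction $0$.
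2. Make $M$ sightings from each end. Let $\omega$ be the mean report from $A$.
3. Build $H$ cells. In each cell, make two sightings from each end. Turn $A$ by
$$\omega-\hat\varphi_1\pm\left(49\delta^2-\tfrac12(\hat\varphi_1-\hat\varphi_2)^2\right)_+^{1/2},$$
with a fair random sign, and turn $B$ likewise using its own reports. Then advance each pointer by $K$ courses in series.
4. Make $M$ sightings from each end. Turn $A$ by $\omega$ minus the mean report from $A$.

If a sighting aborts, the agent returns to the initial copy and starts a new attempt. Otherwise $A$ is the final pointer. The new road is the initial origin followed by the roads along which $A$ advanced. All probabilities below are conditional on the past at the start of an attempt.

*Errors in one cell.* Let $\vartheta_j$ be $\omega$ plus the direction of the normal to the $j$th rung, for $0\le j\le H$. Let $D_j^A,D_j^B$ be the displacements across the following cell, in the frame of direction $\vartheta_j$.

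We compare these with ideal quantities, defined by replacing every run that is not fine with the perfect run $P(x)=x$, $\Theta=0$. The runs remain i.i.d. and symmetric. Runs and signs that an abort leaves undrawn are supplied independently.

Take a cell that begins with $1/4\le W\le3/4$. Let $f_1,f_2$ be the ideal values of $\mathrm{Im}\,P(W)/W$ in its two sightings from $A$. Given the past, they are i.i.d., symmetric and bounded by $4\delta$. The ideal launch angle

$$e=-f_1\pm\left(49\delta^2-\tfrac12(f_1-f_2)^2\right)^{1/2}$$

has a radicand of at least $17\delta^2$, and satisfies $|e|\le11\delta$, $\mathbb Ee=0$ and $\mathbb Ee^2=49\delta^2$. The purpose of the random sign is to make this variance independent of $W$.

Let $Z$ be the displacement of the $K$ ideal advancing runs placed exactly end to end. It is independent of $e$, and its mean is real. Hence the conditional mean of $\exp(ie)Z$ is $d+O(\delta^3)$, where

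$$d=(1-\tfrac{49}2\delta^2)\,\mathbb EZ=K+O(\delta^2)$$

is deterministic. Write $x_j+iy_j$ for $\exp(ie)Z$ minus its conditional mean, and do the same for $B$. These are martingale differences, with $x_j=O(\delta^2)$ and $y_j=O(\delta)$.

Suppose that the cell is completed, all its runs are fine, and it begins with $\varphi,\psi=O(\delta)$. By (S3), the true angles differ from the ideal ones by $O(\delta^{1.7})$. All displacements are within an angle $O(\delta)$ of the axis, so for either pointer

$$D_j=d+x_j+O(\delta^{2.7})+i\left(y_j+O(\delta^{1.7})\right), \tag{A5}$$

with real error terms. In this frame the rung is $iW_je^{-i\omega}$, with $\omega=O(\delta)$, and it changes by $D_j^A-D_j^B$. Expanding its modulus and argument gives

$$W_{j+1}-W_j=y_j^A-y_j^B+O(\delta^{1.7}),\qquad\vartheta_{j+1}-\vartheta_j=z_j+O(\delta^{2.7}). \tag{A6}$$

Here $z_j=[(y_j^A-y_j^B)\sin\omega-(x_j^A-x_j^B)\cos\omega]/W_j$ is a martingale difference of size $O(\delta^2)$. For cells that are never begun, or that begin with $W\notin[1/4,3/4]$, we set all these differences to zero.

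Put $\lambda=\delta^{-c/2}$. By Azuma's inequality, outside a negligible event all partial sums satisfy

$$\sum x_j,\ \ \sum z_j,\ \ \sum\vartheta_jy_j\mathbf 1_{|\vartheta_j|\le\delta}=O(\lambda\delta^{4/3}),\qquad\sum y_j=O(\lambda\delta^{1/3}). \tag{A7}$$

Likewise, the mean ideal sighting errors in steps 2 and 4 are $O(\lambda\delta^{3/2})$ when $1/4\le W\le3/4$. We assume these bounds from now on. The remainders in (A5) and (A6) sum to less than the corresponding bounds in (A7), because $H\delta^{2.7}=o(\delta^{4/3})$.

*If every run is fine, there is no abort.* Step 1 gives $|\varphi|\le7\delta$, $|\psi|\le9\delta$ and $W=1/2+O(\delta)$, and step 2 gives $|\omega|\le12\delta$. By induction, every later rung has $W=1/2+O(\lambda\delta^{1/3})$ and $|\varphi|,|\psi|\le(12+11+K+o(1))\delta\le\gamma/2$. Thus (S2) always applies.

*One faulty run.* Suppose that the attempt does not abort and that at most one run is not fine. Every rung is sighted at least twice from each end. So (S1) gives $\varphi,\psi=O(\delta)$ and $1/4\le W\le3/4$ at every rung. In particular, a fault in step 1 has no further effect. A fault in step 2 or 4 changes a mean report by $O(\delta/M)$. In every case, therefore,

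$$\vartheta_0=O(\lambda\delta^{3/2}),\qquad\Theta'=\vartheta_H+O(\lambda\delta^{3/2}).$$

A fault in a sighting of step 3 leaves the launch angles $O(\delta)$. That cell then has $D=d+O(\delta^2)+iO(\delta)$, and its rung turns by $O(\delta^2)$.

Now let the fault be in an advancing run. The other pointer keeps its direction to within $O(\delta)$, and both pointers end within $O(\delta)$ of the new normal. Hence the rung turns by some $\kappa=O(\delta)$, the cell has $D=d+O(\delta)+iO(1)$, and the faulty run has $\Theta=O(\delta)$. If that run is sound, (A2) improves this to $D=d+O(\delta^{1.4})+iO(\delta)$ and $\kappa=O(\delta^{1.4})$.

Set $L'=HdL$. The position of $A$ after $k$ cells is $A_k=\sum_{j<k}e^{i\vartheta_j}D_j^A$. If the faulty run is sound or absent, (A5)–(A7) give

$$\vartheta_k=O(\lambda\delta^{4/3}),\qquad\mathrm{Re}\,A_k=kd+O(\lambda^2\delta^{4/3}),\qquad\mathrm{Im}\,A_k=O(\lambda).$$

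Also $\mathrm{Im}(A_{k+1}-A_k)=O(\delta)$, and inside each cell the road is within $O(\delta)$ of the linear interpolation. Dividing by $Hd$, we find that the five quantities in (A1) for the new course are, in order,

$$O(\lambda\delta^{4/3}),\quad O(\lambda\delta^{4/3}),\quad O(\lambda^2\delta^{8/3}),\quad O(\delta^{7/3}),\quad O(\delta|x-x'|+\delta^{7/3}).$$

Since $1.7\cdot\frac43<\frac73$ and $0.7\cdot\frac43<1$, the new run is fine for $\delta'$.

For an arbitrary fault, let $\kappa=O(\delta)$ be the turn of the rung in the faulty cell, or zero if no cell is faulty. Up to $O(\lambda\delta^{4/3})$, the angle $\vartheta_j$ is $0$ before that cell and $\kappa$ after it, and $\Theta'$ is $\kappa$. Thus $|A_k-kd|\le Hd|\kappa|+O(\lambda)$. Since the road in each cell has diameter $O(1)$, we get $|P'(x)-x|\le|\Theta'|+\delta'$. The faulty cell contributes $d+O(\delta)$ to $\mathrm{Re}\,A_H$, and every other cell contributes $d+O(\delta^2)$. Hence $\mathrm{Re}\,P'(1)=1+O(\delta^2)$, and the new run is sound.

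*Probabilities and cost.* By (A3), an attempt aborts with probability $O(H\delta^{30})$. The completed course fails to be sound with probability $O(H^2\delta^{60})=o(\delta^{56})$. It fails to be fine with probability $O(H\delta^{42}+H^2\delta^{60})=o(\delta^{40})$. As $\delta'\ge\delta^{4/3}$, this proves (A3) for $\delta'$. Also $J'\ge\delta^{-16/3}\ge\delta'^{-4}$.

An attempt uses at most $(2K+8)H+8M+2$ runs. Each sighting links $A$ to $B$ along two roads, so all retracing costs $O(HJ)$ steps, including the return after an abort. The initial copy costs $O(J')$. This gives the bound on $m'$. ∎

*Proof of Theorem 2.* Iterate Lemma 2 from a small $\delta_0$. The ratios $L_k/J_k$ start in $[1/2,3/2]$ and so stay in $[1/4,2]$. We have $m_k=O((2+9/K)^k)$ and $\log J_k\ge(4/3-c)^k$. For $K$ large and $c$ small, it follows that $m_k=O((\log J_k)^{\alpha+\epsilon/4})$. By induction on $k$, a level-$k$ course never takes the agent farther than $O(J_k)$ from its start.

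The agent takes one full stride with no turn. This gives a pointer $(X_0,X_1)$ whose direction is within $\theta^*+0.011$ of $0$. In stage $k=0,1,\dots$, it then runs $\lceil\delta_k^{-3/2}\rceil$ level-$k$ courses in series.

Except with probability $O(\delta_k)$, every run in stage $k$ is fine and the pointer's direction varies by at most $3\delta_k^{1/5}$. Indeed, the angles $\Theta$ are symmetric, with typical sum at most $\delta_k^{1/4}$, and each copy contributes at most $\delta_k^{1.7}$. Next, the maximal inequality for averages of i.i.d. nonnegative variables shows that, except with probability $(k+1)^{-2}$, the first $j$ runs of the stage take at most $(k+1)^2jm_kJ_k$ steps for every $j$.

By the Borel–Cantelli lemma, these events almost surely hold for all large $k$. The direction thus converges to some $\theta_\infty$. If $\delta_0$ is small, then $|\theta_\infty|\le\theta^*+0.02$ with probability at least $0.99$.

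Let $S$ and $\bar L\ge S/4$ be the sums of $J$ and $L$ over the courses completed by time $t$. The course in progress has $J=o(S)$, because $J_{k+1}=O(\delta_k^{-4/3}J_k)$. Therefore, almost surely for large $t$,

$$X_t=(1+o(1))\bar Le^{i\theta_\infty},\qquad t\le S(\log S)^{\alpha+\epsilon/2}. \tag{A8}$$

The theorem follows. ∎

*Proof of the lower bound in (4).* Follow this strategy for $\lfloor n\rfloor$ steps, but switch to zero strides once $S$ reaches $S_*=n(\log n)^{-\alpha-3\epsilon/4}$. For large $n$, (A8) shows that with probability at least $0.98$ the switch occurs in time and with $\mathrm{Re}\,X\ge S_*/5$. Until the switch we always have $|X|\le4S_*$, and zero strides have mean zero. The mean progress is thus at least $S_*/10$. The agent now reorients, turns to heading $0$ and repeats. It completes $N_r+1$ such blocks and idles for any remaining steps, so $V\ge S_*/(10n)$. ∎

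## Appendix B: Derivation of the speed limit

This appendix proves the upper bound in Theorem 1. Fix a strategy and a small $\epsilon>0$. Constants $C,c>0$ may depend on $\epsilon$ and the noise amplitudes, while constants written $C_0$ are absolute.

Cut the plane into *columns* of width $30$ with midlines $\mathrm{Re}\,z=b$, $b\in30\mathbb Z$, and likewise into *rows*. In each column, take the largest number of footprints whose heights are pairwise more than $r$ apart. Let $\Lambda(r)$ be the sum of these numbers, plus the corresponding sum for rows. This is the length of the trail at resolution $r$. It is nonincreasing in $r$, and

$$\max_{t\le N}|X_t|\le30\Lambda(r),\qquad\Lambda(r)\le2(N+1).$$

We will show that for $r_0\le r\le n^{1/4}$, with $r_0$ a large constant,

$$2\,\mathbb E\Lambda(r^{2+\epsilon})\le(1+C_0\epsilon)\,\mathbb E\Lambda(r)+CN/\log r. \tag{B1}$$

This suffices. Along $r_k=r_0^{(2+\epsilon)^k}$, it gives $\mathbb E\Lambda(r_k)\le CN((1+C_0\epsilon)/2)^k$. We can iterate until $(2+\epsilon)^k\ge c\log n$, and $\epsilon$ is arbitrary.

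*Choosing a scale at which the trail is flat.* Let $q(\ell)$ be the number of dyadic squares of side $\ell\ge r$ that contain a footprint. Then

$$\ell q(\ell)\le C_0(\Lambda(r)+\ell). \tag{B2}$$

This is clear if the trail has diameter at most $10\ell$. Otherwise, within $2\ell$ of each occupied square there is a piece of the walk that meets at least $\ell/50$ columns or rows. A fixed fraction of these squares are pairwise $6\ell$ apart, and their pieces contribute separately to $\Lambda(r)$.

Jones's theorem [13] states the following. Let $\Gamma$ be a compact connected plane set of finite length. For a dyadic square $Q$, let $w(Q)$ be the least width of a strip containing $\Gamma\cap3Q$. Then $\sum_Qw(Q)^2/\mathrm{side}(Q)\le C_0\,\mathrm{length}(\Gamma)$.

We apply it to the union $\Gamma$ of the boundaries of the occupied dyadic squares with side in $[r,2r)$. By (B2), its length is at most $C_0(\Lambda(r)+r)$. Put $D=100/\epsilon$. Call an occupied square of side $\ell$ *flat* if all footprints within $D\ell$ of it lie within $\beta\ell$ of one line.

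If $\beta\ell\gg r$, a square that is not flat has an ancestor of side at most $4D\ell$ with $w\ge\beta\ell$. There are at least $c\log r$ dyadic scales in $[r^{2+\epsilon/2},r^{2+\epsilon}/D]$. Take $\beta^2$ to be a large constant divided by $\log r$. Then one deterministic scale $\ell$ in this range satisfies

$$\ell\,\mathbb E\#\{\text{occupied squares that are not flat}\}\le\epsilon(\mathbb E\Lambda(r)+r). \tag{B3}$$

We fix this $\ell$.

*Necks.* The agent's *record* consists of its random choices and everything it has sensed. Given the record, the positions and the headings not revealed by reorientation are uniformly distributed on the set defined by the following constraints:

$$\begin{gathered}|\theta_t-\theta_{t-1}-u_t|<\theta^*,\qquad|X_t-X_{t-1}-a_te^{i\theta_t}|<\sigma,\\ |X_s-X_t|<4\ \text{ and }\ |Y_{st}-e^{-i\theta_t}(X_s-X_t)|<\epsilon_d\quad\text{if }s\text{ was seen at time }t,\\ |X_s-X_t|>4\quad\text{for all other }s<t.\end{gathered} \tag{B4}$$

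Each constraint involves two times, and is invariant under a common rigid motion of their positions and headings. Its *margin* is the difference between its two sides.

Put $g=r^{-\epsilon/4}$. Call $X_t$ *tight* if it is within $g$ of the midline of a column or row, or if a constraint linking $t$ to an earlier time has margin less than $g$. Given the past, this has probability at most $Cg(1+k_t)$, where $k_t$ counts the earlier footprints within distance $7$ of $X_{t-1}$.

Call the intersection of a row and a column a *box*. At most $Cg^{1/2}N$ boxes contain an $X_t$ with $k_t>g^{-1/2}$. Hence the expected number of boxes that contain a tight $X_t$ with $t\ge1$ is at most $Cg^{1/2}N$.

In each column, choose a largest family of footprints with heights more than $D\ell$ apart. Call a member $z$ a *neck* if every footprint of the column within height $D\ell/3$ of $z$ is within height $r$ of $z$ and is not tight. Do the same for rows. A member that fails the height condition supplies two points to $\Lambda(r)$. Therefore

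$$2\,\mathbb E\Lambda(D\ell)\le\mathbb E\Lambda(r)+\mathbb E\#\{\text{necks}\}+Cg^{1/2}N. \tag{B5}$$

A square of side $\ell$ contains at most $\ell$ necks. Call it *bad* if it has all of the following properties:

- it is flat;
- it contains at least $\epsilon\ell$ column necks or at least $\epsilon\ell$ row necks;
- it is farther than $D\ell$ from the origin and from every place where the agent reoriented.

The squares excluded by the last condition contain at most $C\ell(N_r+1)\le CN/r$ necks. By (B2) and (B3), the expected number of necks outside bad squares is thus at most $C_0\epsilon\,\mathbb E\Lambda(r)+CN/r$.

**Lemma 3.** $\ \ell\,\mathbb E\#\{\text{bad squares}\}\le C\beta\,\big(N\,\mathbb E[\ell q(\ell)]\big)^{1/2}.$

The right side is at most $\epsilon\,\mathbb E[\ell q(\ell)]+C\beta^2N$. Together with (B2) and (B5), the lemma therefore proves (B1).

*Proof of Lemma 3.* Take a bad square with column necks on midlines $b_1<\dots<b_k$, where $k\ge\epsilon\ell$. The necks span a horizontal distance of at least $29\epsilon\ell$, so the line of flatness has slope at most $1/\epsilon$ in absolute value. Within $D\ell$ of the square, the walk is confined to a thin strip about this line, which it can enter only at the ends. Suppose that, inside the strip, it first reaches the median neck column from the left. Arrival from the right and the case of rows are symmetric.

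Choose $x_0\in\epsilon\ell\mathbb Z$ with $0\le x_0-b_{\lceil k/5\rceil}<\epsilon\ell$. Choose $y_0\in\ell\mathbb Z$ within $\ell$ of the height of the line at $x_0$. We then say that the rectangle

$$R=[x_0-4\ell,\ x_0+5\epsilon\ell]\times[y_0-10\ell/\epsilon,\ y_0+10\ell/\epsilon]$$

is *marked*. Note that the median column lies to the right of $x_0+7\epsilon\ell$.

Rectangles of this form have bounded overlap, and each arises from boundedly many squares. Fix one that does not contain the origin. Let $N_R$ be the number of footprints in it, and let $p=\Pr(N_R>0)$. By the Cauchy–Schwarz inequality, it is enough to prove

$$\ell\Pr(R\text{ is marked})\le C\beta\,(\ell p\,\mathbb EN_R)^{1/2}. \tag{B6}$$

*Stopping the walk while it has a free end.* For $w\in R$, let $\tau$ be the first time that $|X_\tau-w|<\epsilon\ell/10$. Let $\mu$ be the product of the law of the walk and Lebesgue measure in $w$, restricted to the event that $\tau\le N$ and no reorientation has yet been made in $R$. From now on we retain only the footprints and the record up to time $\tau$.

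Let $d$ be the minimum of $\mathrm{Re}\,w-x_0$ and the distance from $\{w,X_0,\dots,X_\tau\}$ to the top, bottom and right sides of $R$. Define the cutoff

$$\kappa=\min\left(1,\ (2d/(\epsilon\ell)-1)_+\right).$$

Where $\kappa>0$, the walk enters $R$ only from the left, and $\mathrm{Re}\,X_\tau\ge x_0+0.4\epsilon\ell$. In particular $N_R\ge\ell$ there. Writing $E=\ell^3\,\mathbb EN_R$, we have

$$\mu(\kappa>0)\le C\ell^2p,\qquad\ell^2\mu(\kappa>0)\le CE. \tag{B7}$$

The remaining definitions are made where $\kappa>0$. The *base line* passes through the first footprint in $R$ and the first one in $R$ with real part above $x_0-3\ell$. If $R$ is marked, all its footprints are within $C_1\beta\ell$ of the base line, for a constant $C_1$. Let $F$ be the signed distance of $X_\tau$ above the base line, divided by $2C_1\beta\ell$ and truncated to $[-1,1]$.

*Hinges.* For each midline $b\in[x_0-2\ell,x_0]$, let the pivot $z_b$ be the first footprint in $R$ with real part in $(b-5,b)$. Consider the flow that rotates about $z_b$, at unit angular speed, the point $w$ and all footprints of $R$ to the right of $b$, together with their headings. The record is held fixed. Write $\partial_b$ for the derivative along this flow. Then $|\partial_b\kappa|\le C$.

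Let $s_b$ be the least of the distances from the midline to the footprints of $R$, and of the margins of the constraints that link footprints of $R$ on opposite sides of it. Let $d_b$ be the distance from the footprints of $R$ to the set $\{|\mathrm{Re}\,z-b|\le5,\ |\mathrm{Im}(z-z_b)|\ge3r\}$. Put

$$\chi_b=\min(1,\ s_b/g,\ d_b)$$

if $z_b$ is within $2C_1\beta\ell$ of the base line, and $\chi_b=0$ otherwise. Given the record and the base line, $\chi_b$ depends only on the positions and headings in $R$ within distance $6$ of the midline.

The flow preserves Lebesgue measure. As long as $\kappa\chi_b>0$, it also preserves the constraints (B4), the time $\tau$, the set of moving footprints, the pivot and the base line. Indeed, $\kappa$ keeps the moving footprints away from those outside $R$ and keeps $w$ away from all fixed footprints, while $\chi_b$ protects the constraints across the midline. Given the record and $\tau$, the measure $\mu$ has constant density. Integrating along each orbit between zeros of $\kappa\chi_b$ therefore gives

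$$\int\partial_b(\kappa\chi_bG)\,d\mu=0 \tag{B8}$$

for every bounded $G$ that is Lipschitz along the flow where $\kappa\chi_b>0$.

*The cost of bending.* Put $S_b=\partial_b\chi_b$, with $S_b=0$ where $\chi_b=0$. Where $\chi_b>0$, all footprints that affect $\min(1,s_b/g)$ are within $Cr$ of the pivot. Hence $|S_b|\le Cr/g+H_b$, where $H_b$ is the largest distance from $z_b$ to a footprint of $R$ with real part in $(b,b+6]$.

Consider the part of $R$ between $b$ and the next midline $b'$ with $\chi_{b'}>0$, or the right side of $R$ if there is none. Let it contain $N_b$ footprints. The walk can enter this part only within $Cr$ of $z_b$ or $z_{b'}$, and it crosses the part before it first reaches $b'$. Thus $H_b\le Cr+3N_b$, and also $H_b\le C\ell$. Since $\sum N_b\le N_R$ and $r^2/g^2\le\ell\le N_R$, we obtain $\sum_bS_b^2\le C\ell N_R$. In the norm of $L^2(\mu)$, this gives

$$\sum_b\|\kappa S_b\|^2\le CE.$$

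The sum $S_{<b}=\sum_{b'<b}S_{b'}$ is constant along the flow at $b$, because it depends only on footprints that do not move. Taking $G=\kappa S_{<b}$ in (B8) gives

$$\int\kappa^2S_{<b}S_b\,d\mu=-2\int\kappa S_{<b}\,\chi_b\,\partial_b\kappa\,d\mu\le C\mu(\kappa>0)^{1/2}\|\kappa S_{<b}\|.$$

Let $Z=\max_b\|\kappa(S_{<b}+S_b)\|$. There are at most $\ell$ hinges, so expanding the square and using (B7) gives $Z^2\le CE+CE^{1/2}Z$. Hence $Z\le CE^{1/2}$. Now take $G=F$ in (B8) and sum over $b$:

$$\sum_b\int\kappa\chi_b\,\partial_bF\,d\mu\le\mu(\kappa>0)^{1/2}Z+C\ell\mu(\kappa>0)\le C\ell^{5/2}(p\,\mathbb EN_R)^{1/2}. \tag{B9}$$

*The effect of bending.* Where $\kappa\chi_b>0$ and $|F|<1$, both $z_b$ and $X_\tau$ are within $2C_1\beta\ell$ of the base line, and their real parts differ by at least $0.4\epsilon\ell$. The component of $X_\tau-z_b$ along the base line is then at least $0.3\epsilon\ell$, so $\partial_bF\ge c/\beta$. Where $|F|=1$, we have $\partial_bF=0$ almost everywhere. The integrands in (B9) are therefore nonnegative.

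Suppose finally that $R$ is marked. Consider the points $w$ within $\epsilon\ell/20$ of the line of flatness, with real part in $[x_0+2\epsilon\ell,\ x_0+3\epsilon\ell]$. They cover an area of at least $c\ell^2$. For each of them, the walk is stopped before it reaches the median column inside the strip. At that time, the footprints in the strip that came from the left have real part at most $x_0+4\epsilon\ell$, and those that came from the right have real part at least $x_0+7\epsilon\ell$. Thus $\kappa=1$ and $|F|\le1/2$.

By the definition of a neck, $\chi_b=1$ at each of $b_1,\dots,b_{\lceil k/5\rceil}$. The left side of (B9) is consequently at least $c\beta^{-1}\ell^3\Pr(R\text{ is marked})$. This proves (B6), and with it Lemma 3 and Theorem 1. ∎
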